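# Finite-Time Alert Parameter Estimation Without Peaking: The Exact Limit and a Necessary and Sufficient Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an estimator for a scalar linear regression with $m\ge2$ time-varying parameters can forget the past without amplifying the parameter variations. There are three results. (i) In continuous and discrete time, we find the exact worst-case trade-off between forgetting and peaking, over all causal deterministic estimators, when the Gram matrices of consecutive time windows lie between $\alpha I$ and $\beta I$. Complete forgetting without peaking takes exactly $\lceil \pi/(4\arctan\sqrt{\alpha/\beta})\rceil$ windows. (ii) The trade-off is attained by a convex combination of a gradient step and the estimate given by dynamic regressor extension and mixing. We also bound its sensitivity to noise. (iii) In discrete time and without noise, we give a necessary and sufficient condition on the regressor for tracking all parameters of bounded variation. For each $\delta>0$, one linear estimator with $O(m^3)$ states succeeds whenever this condition holds. It is then exact a finite time after the parameters stop changing, and its peaking never exceeds $1+\delta$.

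## I. Introduction

On-line estimators for a linear regression equation (LRE) are needed because the parameters of a plant change. The gradient estimator handles such changes safely: whatever the regressor, its error never exceeds the initial error plus the total variation of the parameters. However, it is slow. If the Gram matrix of the regressor on each time window lies between $\alpha I$ and $\beta I$, halving the error may take a number of windows proportional to $\beta/\alpha$. See [7]–[9] for its convergence theory.

Dynamic regressor extension and mixing (DREM) [2] turns an LRE with $m$ parameters into $m$ scalar ones. Ortega, Aranovskiy, Pyrkin, Astolfi and Bobtsov [1] use it to obtain monotone errors in each parameter and finite-time convergence (FTC). Their FTC estimator is *alert*, meaning that it converges again in finite time after the parameters change. Related designs appear in [4]–[6].

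These exactness guarantees apply once the data in use come from a constant parameter. While the extension holds data from both sides of a jump, the scalar LREs are false. A unit jump may then cause an error of about $\frac12\sqrt{\beta/\alpha}$, an instance of the *peaking* phenomenon [10]. The alertness example in [1] has a single parameter, so this effect does not appear there.

Two questions follow. Can an estimator be alert, have FTC and be as safe as the gradient, and how fast can it then be? For which regressors is alert estimation possible at all? This paper answers both for $m\ge 2$.

**(i)** We find the exact trade-off between forgetting and peaking, in continuous time (CT) and discrete time (DT). Let $\cos\psi=(\beta-\alpha)/(\beta+\alpha)$. In the worst case, after $N$ windows:

- a DT estimator that stays monotone under jumps retains at least the fraction $\cos^N\psi$ of its initial error;
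- the best estimator without peaking retains the fraction $\cos N\psi$, and nothing once $N\psi\ge\pi/2$;
- complete forgetting with $N\psi\le\pi/2$ costs a peaking of exactly $1/\sin N\psi$.

**(ii)** We give an explicit optimal estimator. Its on-line version needs no excitation bounds and no detection of jumps.

**(iii)** In DT and without noise, we show that parameters of bounded variation can be tracked *if and only if* a geometric quantity, the excitation angle, diverges. One estimator of finite order works for all such regressors.

Several ideas come from elsewhere. The lower bound and Proposition 3 use the standard arguments of optimal recovery [11]. The factor $\cos\psi$ is Kantorovich's [12], and square-root acceleration for one fixed matrix goes back to over-relaxation [13]. The passage from $\cos^N\psi$ to $\cos N\psi$ was suggested by quantum search [14], [15]. The recursion on the dimension in Section V adapts an idea from the on-line chasing of affine subspaces [16], [17]. That literature bounds the movement of an algorithm, and [18] bounds its prediction error, whereas here the parameter error is bounded.

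Section II states the problem, and Section III proves a limit valid for every estimator. Section IV attains it on the classes of regressors above. Section V treats arbitrary regressors. Examples and open questions are in Sections VI and VII.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Time is real in CT and integer in DT. In DT, an integral over $(s,t]$ means the sum over $s<k\le t$. We write $\tilde\theta:=\hat\theta-\theta$.

## II. Background Material

### A. Forgetting and peaking

Consider the LRE
$$
y(t)=\phi^\top(t)\theta(t)+\varepsilon(t),\qquad t\ge0, \tag{1}
$$
with $y\in\mathbb R$ and $\phi\in\mathbb R^m$ measured, and $m\ge2$. The noise $\varepsilon$ is zero unless it is mentioned. In CT, $\phi$ is measurable and locally bounded, and $\theta$ is right-continuous and locally of bounded variation. No bound on $\theta$ is assumed. The total variation of $\theta$ on $[s,t]$ is denoted $V(s,t)$.

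An *estimator* is any deterministic causal map from $(\phi,y)$ to $\hat\theta$. It may be nonlinear and have unlimited memory.

**Definition 1.** For a given regressor, an estimator has *contraction* $C\ge0$ and *peaking* $M$ on $[s,t]$ if, for all $\theta(\cdot)$,
$$
|\tilde\theta(t)|\le C\,|\tilde\theta(s)|+M\,V(s,t). \tag{2}
$$

The case $C=0$ is alert FTC: the estimate is exact if $\theta$ has been constant on $[s,t]$, whatever happened before. The case $M=1$ is absence of peaking: a jump causes an error no larger than the jump itself.

The usual gradient estimators, with $\gamma>0$, are
$$
\dot{\hat\theta}=\gamma\phi\,(y-\phi^\top\hat\theta),\qquad 
\hat\theta(k)=\hat\theta(k-1)+\frac{\phi(k)\,[y(k)-\phi^\top(k)\hat\theta(k-1)]}{\gamma+|\phi(k)|^2}. \tag{3}
$$
Their transition matrices have norm at most one. Hence they satisfy (2) with $C=M=1$ on every interval.

### B. Gradient and DREM after a jump

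On a window $(s,t]$, Kreisselmeier's extension [3] without forgetting, followed by mixing, gives
$$
\Phi:=\int\phi\phi^\top,\quad Y:=\int\phi y,\quad \Delta:=\det\Phi,\quad \mathcal Y:=\operatorname{adj}\{\Phi\}Y .
$$
If $\alpha I\le\Phi\le\beta I$ with $\alpha>0$, define
$$
\psi:=2\arctan\sqrt{\alpha/\beta}\in(0,\tfrac\pi2],\qquad \eta:=\frac2{\alpha+\beta}.
$$
Then $\|I-\eta\Phi\|\le\cos\psi=(\beta-\alpha)/(\beta+\alpha)$.

Fix times $0=t_0<\dots<t_N$ and bounds $0<\alpha_j\le\beta_j$. Let $\mathcal P$ be the class of regressors with $\alpha_jI\le\Phi_j\le\beta_jI$ on each window $(t_{j-1},t_j]$. In DT, each window has at least $m$ samples. Every bounded persistently exciting regressor belongs to such a class, with bounds independent of $j$.

We shall use the following *extremal window*. Given an orthonormal basis $b_1,\dots,b_m$, the regressor points successively along
$$
b_2,\ b_3,\ \dots,\ b_m,\ \ \cos\psi\, b_2-\sin\psi\, b_1 ,
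$$
with energy $(\alpha+\beta)/2$ in each of these $m$ phases. In DT, any spare samples come first and are zero. The extreme eigenvalues of $\Phi$ are $\alpha$ and $\beta$. The regressor is orthogonal to $b_1$ before the last phase, and to
$$
b_1^+:=\cos\psi\, b_1+\sin\psi\, b_2
$$
during it.

Suppose that $\theta$ jumps by $v$ at the start of the last phase. The error of $\mathcal Y/\Delta$ is then minus the projection of $v$, along $b_1$, onto the span of $b_1^+,b_3,\dots,b_m$. This projection has norm $1/\sin\psi=(\alpha+\beta)/(2\sqrt{\alpha\beta})$, which is the peaking mentioned in the Introduction.

One might try to prevent it by requiring monotonicity even under jumps. This leads back to the gradient.

**Proposition 1.** In DT, suppose that an estimator satisfies
$$
|\hat\theta(k)-\theta(k)|\le|\hat\theta(k-1)-\theta(k)|
$$
for all regressors and all parameters with at most one jump. Then, for every constant $\theta$, some $\phi\in\mathcal P$ gives
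$$
|\tilde\theta(t_N)|\ge|\tilde\theta(0)|\prod_{j=1}^N\cos\psi_j .
$$

*Proof.* Let the data come from a constant parameter. They are also explained by a single jump, at time $k$, to any point $p$ with $\phi^\top(k)p=y(k)$. Hence the affine function $|\hat\theta(k)-p|^2-|\hat\theta(k-1)-p|^2$ is non-positive on this set. It follows that the update is a multiple of $\phi(k)$. It is zero if $\hat\theta(k-1)$ belongs to the set.

In window $j$, use the extremal window with $b_1$ along the current error. The estimate does not move until the last sample, and that sample does not change the error along $b_1^+$. Thus the error norm retains at least the fraction $\cos\psi_j$. ∎

**Remark 1.** By the same argument, an estimator that is monotone under jumps *in each element* can, on such data, move $\hat\theta_i$ only when $\phi(k)$ lies on the $i$-th axis. Element-wise monotonicity is therefore a property of the constant-parameter case only.

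## III. A Limit Valid for Every Estimator

A parameter that stays orthogonal to the regressor produces no output. The following quantity measures how far it must turn in order to do so.

**Definition 2.** An *invisible direction* on $[s,t]$ is a unit vector function $u$, right-continuous in CT, with $\phi^\top u\equiv0$ on $[s,t]$. Its *length* is its total variation in the angular distance. The *excitation angle* $A(s,t)$ is the infimum of these lengths.

**Proposition 2.** Suppose that an estimator satisfies (2) with $s<t$. Then $M\ge1$. Moreover, with $\bar\omega:=\arcsin(1/M)$,
$$
C\ge M\sin\big(\bar\omega-A(s,t)\big)\quad\text{whenever }A(s,t)<\bar\omega. \tag{4}
$$

*Proof.* Let $x$ satisfy $\phi^\top x\equiv0$ on $[s,t]$. Take $\theta=0$ before $s$ and $\theta=\lambda x$ on $[s,t]$. Then $y\equiv0$, so the estimates do not depend on $\lambda$. Dividing (2) by $\lambda$ and letting $\lambda\to\infty$ gives
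$$
|x(t)|\le C|x(s)|+M\operatorname{Var}(x). \tag{5}
$$
A path that is zero before $t$ and nonzero at $t$ shows that $M\ge1$.

It suffices to prove (4) for $M>1$, since the case $M=1$ follows by a limit. Let $u$ be an invisible direction of length $\ell<\bar\omega$, and let $a(\tau)$ be its length on $[s,\tau]$. In the plane, the polar curve
$$
\rho(a):=\frac{\cos\bar\omega}{\cos(\bar\omega-\ell+a)},\qquad 0\le a\le\ell,
$$
is a straight segment of length $\sin\ell/\cos(\bar\omega-\ell)$.

Put $x(\tau):=\rho(a(\tau))u(\tau)$. The angle between $u(\tau)$ and $u(\tau')$ is at most $|a(\tau)-a(\tau')|$. By the law of cosines, $\operatorname{Var}(x)$ is at most the length of the segment. Hence (5) yields
$$
\cos(\bar\omega-\ell)\le C\cos\bar\omega+\frac{\sin\ell}{\sin\bar\omega}.
$$
Since $\sin\ell=\sin\bar\omega\cos(\bar\omega-\ell)-\cos\bar\omega\sin(\bar\omega-\ell)$, this is $C\ge M\sin(\bar\omega-\ell)$. Now let $\ell\to A(s,t)$. ∎

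For each individual regressor, the excitation angle is the exact obstruction to estimating scalar combinations of the parameters.

**Proposition 3.** In DT, let $A:=A(s,t)>0$. For each unit vector $e$ there are weights $w(k)$, depending only on $e$ and on $\phi(s),\dots,\phi(t)$, such that for all $\theta(\cdot)$
$$
\Big|\sum_{k=s}^t w(k)y(k)-e^\top\theta(t)\Big|\le\frac{V(s,t)}{\sin\min\{A,\pi/2\}}. \tag{6}
$$
No estimator achieves a smaller constant for all $e$.

*Proof.* Let $1/M:=\sin\min\{A,\pi/2\}$. We claim that $\phi^\top x\equiv0$ implies $|x(t)|\le M\operatorname{Var}(x)$. This is clear if some $x(k)$ is zero.

Otherwise, place points in the plane with the same norms as the $x(k)$ and the same consecutive angles, always turning in one sense. The resulting polygon has length $\operatorname{Var}(x)$ and sweeps an angle of at least $A$. It therefore meets a ray at angle $\min\{A,\pi/2\}$ from its end point. This proves the claim.

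By the Hahn–Banach theorem, the functional $e^\top x(t)$ extends from these sequences to a linear functional $\Lambda$ on all sequences, with $|\Lambda(x)|\le M\operatorname{Var}(x)$. The difference $e^\top x(t)-\Lambda(x)$ vanishes whenever $\phi^\top x\equiv0$. It is thus a linear combination of the numbers $\phi^\top(k)x(k)$, which gives (6).

For sharpness, use the paths in the previous proof with $e=x(t)$. If $A<\pi/2$, take $\ell=\bar\omega=A$, which is possible because the infimum is attained in DT. Otherwise take a unit jump at $t$. ∎

These weights require the whole data record, and they do not control the norm of the vector error with the same constant. The next section removes both drawbacks for the class $\mathcal P$.

## IV. An Estimator with the Optimal Trade-off

### A. Combining the gradient and DREM

The result below holds in CT and DT, and allows noise. We write $\|\varepsilon\|^2:=\int\varepsilon^2$ over the window.

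**Proposition 4.** Consider a window $(s,t]$ with $\alpha I\le\Phi\le\beta I$ and $\alpha>0$. Let $0\le\omega\le\omega^+\le\pi/2$, with $\omega^+>0$ and $\omega^+-\omega\le\psi$. Put
$$
\nu:=\tan(\omega^+-\omega)\cot\omega^+\in[0,1],
$$
with $\nu:=1$ if $\omega=0$. For any $\xi\in\mathbb R^m$, the update
$$
\xi^+:=(1-\nu)\big[\xi+\eta(Y-\Phi\xi)\big]+\nu\,\frac{\mathcal Y}{\Delta} \tag{7}
$$
satisfies
$$
\sin\omega^+\,|\xi^+-\theta(t)|\le\sin\omega\,|\xi-\theta(s)|+V(s,t)+\sqrt{2\eta}\,\|\varepsilon\|. \tag{8}
$$

*Proof.* Put $\mu:=1-\nu$, $X:=I-\eta\Phi$ and $K:=\mu\eta I+\nu\Phi^{-1}$. Then $\xi^+=\xi+K(Y-\Phi\xi)$ and $I-K\Phi=\mu X$.

Let $\Phi^\sigma$ be the integral of $\phi\phi^\top$ over $(s,\sigma)$, and let $b:=\int\phi\varepsilon$. Exchanging the order of integration gives
$$
Y=\Phi\theta(t)-\int_{(s,t]}\Phi^\sigma\,d\theta(\sigma)+b .
$$
Therefore, with $E^\sigma:=\mu X+K\Phi^\sigma$,
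$$
\xi^+-\theta(t)=\mu X\,[\xi-\theta(s)]-\int_{(s,t]}E^\sigma\,d\theta(\sigma)+Kb. \tag{9}
$$

Work in an orthonormal eigenbasis of $\Phi$, with eigenvalues $\lambda_i$. The eigenvalues of $X$ and $K$ are
$$
x_i=1-\eta\lambda_i\in[-\cos\psi,\cos\psi],\qquad K_i=\eta\,\frac{1-\mu x_i}{1-x_i}.
$$
The definition of $\nu$ gives $\mu\cos(\omega^+-\omega)\sin\omega^+=\sin\omega$ and $\nu\cot\psi\le\cot\omega^+$. Hence
$$
\|\mu X\|\le\frac{\sin\omega}{\sin\omega^+},\qquad 
L_i:=1+\frac{\nu^2x_i^2}{1-x_i^2}\le\frac1{\sin^2\omega^+}. \tag{10}
$$
This bounds the first term of (9).

For the second term, fix $v$ and put $w:=\Phi^\sigma v$. From $0\le\Phi^\sigma\le\Phi$ we get $w^\top\Phi^{-1}w\le v^\top w$. Define
$$
p_i:=v_i-\eta w_i,\qquad q_i:=\eta w_i\sqrt{\frac{1+x_i}{1-x_i}} .
$$
Direct substitution gives
$$
|p|^2+|q|^2=|v|^2-2\eta\,(v^\top w-w^\top\Phi^{-1}w)\le|v|^2
$$
and
$$
(E^\sigma v)_i=\mu x_i\,p_i+\frac{1-\mu x_i^2}{\sqrt{1-x_i^2}}\,q_i .
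$$
The squares of the two coefficients add up to $L_i$. By the Cauchy–Schwarz inequality and (10), $\|E^\sigma\|\le1/\sin\omega^+$.

For the last term, note that $b^\top\Phi^{-1}b\le\|\varepsilon\|^2$. Since $1-\mu x_i=(1-x_i)+\nu x_i$, the Cauchy–Schwarz inequality gives
$$
(1-\mu x_i)^2\le\big[(1-x_i)^2+1-x_i^2\big]L_i=2(1-x_i)L_i .
$$
Thus $\lambda_iK_i^2\le2\eta L_i$, and $|Kb|\le\sqrt{2\eta}\,\|\varepsilon\|/\sin\omega^+$. Inserting the three bounds in (9) proves (8). ∎

### B. The exact trade-off

Inequality (8) telescopes, so the angles of successive windows add. This gives the first main result.

**Proposition 5.** In CT or DT, let $\Psi:=\psi_1+\dots+\psi_N$. There is an estimator with contraction $C$ and peaking $M$ on $[0,t_N]$, for every $\phi\in\mathcal P$, *if and only if* $M\ge1$ and
$$
C\ge M\sin\Big(\max\Big\{0,\ \arcsin\frac1M-\Psi\Big\}\Big). \tag{11}
$$
In particular:

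- the least contraction without peaking is $\cos\min\{\Psi,\pi/2\}$;
- the least peaking with alert FTC is $1/\sin\min\{\Psi,\pi/2\}$;
- alert FTC without peaking is possible exactly when $\Psi\ge\pi/2$.

*Proof.* For necessity, set $\phi(0)=0$ and concatenate extremal windows, taking the vector $b_1^+$ of each as the vector $b_1$ of the next. These vectors form an invisible direction of length $\Psi$. Hence $A(0,t_N)\le\Psi$, and Proposition 2 gives (11).

For sufficiency, let $\bar\omega:=\arcsin(1/M)$ and
$$
\omega_0:=\max\{0,\bar\omega-\Psi\},\qquad \omega_j:=\min\{\omega_{j-1}+\psi_j,\ \bar\omega\}.
$$
Then $\omega_N=\bar\omega$. Start from $\hat\theta(0)$ and apply (7) in window $j$ with the angles $\omega_{j-1},\omega_j$. Summing (8) gives
$$
\sin\bar\omega\,|\tilde\theta(t_N)|\le\sin\omega_0\,|\tilde\theta(0)|+V(0,t_N).
$$
This is (2), with equality in (11). ∎

### C. An on-line alert estimator

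Choose any windows $(t_{j-1},t_j]$ with $t_j\to\infty$. Now let $\alpha_j,\beta_j$ be the measured extreme eigenvalues of $\Phi_j$, and put $\psi_j:=0$ if $\alpha_j=0$. Let $\hat\theta$ follow the gradient law (3). Keep an auxiliary pair $(\xi,\omega)$, initially zero, and do the following at each time $t_j$.

1. If $\alpha_j>0$, replace $(\xi,\omega)$ by $(\xi^+,\omega^+)$, where $\omega^+:=\min\{\omega+\psi_j,\pi/2\}$ and $\xi^+$ is given by (7).
2. If $\omega$ has reached $\pi/2$, set $\hat\theta(t_j):=\xi$ and $\omega:=0$. We say that a *cycle* ends.

The scheme has $O(m^2)$ states and is linear in $(y,\hat\theta(0))$. Its cycles are determined by the regressor, so jumps never have to be detected.

**Proposition 6.** For every regressor and every $\theta(\cdot)$, in CT or DT, this estimator has the following properties.

- Before the first cycle ends, $|\tilde\theta(t)|\le|\tilde\theta(0)|+V(0,t)$. Afterwards, $|\tilde\theta(t)|\le V(s,t)$, where $s$ is the start of the last completed cycle.
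- Infinitely many cycles are completed if and only if $\sum_j\psi_j=\infty$. In that case, the estimate is exact from the end of the first cycle that starts after the last parameter change.
- With noise, at the end of a cycle $(s,t]$,
$$
|\tilde\theta(t)|\le V(s,t)+\pi\max_j\frac{\|\varepsilon\|_j}{\sqrt{\alpha_j}}, \tag{12}
$$
where $j$ ranges over the windows of the cycle with $\alpha_j>0$.

*Proof.* On a window with $\alpha_j=0$ the pair $(\xi,\omega)$ is unchanged, and (8) holds without its noise term. Summing (8) over a cycle gives
$$
|\tilde\theta(t)|\le V(s,t)+\sum_j\sqrt{2\eta_j}\,\|\varepsilon\|_j .
$$
Here $\sqrt{2\eta_j}=2\sin(\psi_j/2)/\sqrt{\alpha_j}\le\psi_j/\sqrt{\alpha_j}$, and the angles of a cycle add up to at most $\pi$. This proves (12).

The first claim follows because (3) has $C=M=1$ between the ends of cycles. The second follows from the first and the rule for $\omega$. ∎

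**Remark 2.** No estimator can replace $\pi$ in (12) by a number below one. Indeed, let all the $\Phi_j$ have the same least eigenvalue $\alpha$, with the same unit eigenvector $v$. Both parameters $\pm v/\sqrt\alpha$ then produce $y\equiv0$ under a noise with $\|\varepsilon\|_j=1$.

## V. A Necessary and Sufficient Condition for Alert Estimation

### A. Main result

The condition $\sum_j\psi_j=\infty$ depends on a choice of windows. We now give an intrinsic condition, together with an estimator that needs no such choice. This section concerns the noise-free DT case.

**Proposition 7.** For each $\delta>0$ there is an estimator with $O(m^3)$ states, linear in $(y,\hat\theta(0))$, that divides time into cycles determined by the regressor and has the following properties.

**(a)** For every regressor and every $\theta(\cdot)$, $|\tilde\theta(k)|\le|\tilde\theta(0)|+V(0,k)$ before the first cycle ends. Afterwards,
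$$
|\tilde\theta(k)|\le(1+\delta)\,V(s,k),
$$
where $s$ is the start of the last completed cycle.

**(b)** The excitation angle over the samples of a cycle, finished or not, is at most $2^{m+1}\pi\lceil27^m\,m!/\delta\rceil$.

**(c)** For every regressor, the following statements are equivalent.

1. $A(1,k)\to\infty$.
2. Some estimator, possibly designed for this regressor, achieves $\tilde\theta(k)\to0$ for every parameter sequence of finite total variation.
3. The present estimator completes infinitely many cycles.

Thus, if asymptotic tracking is possible by any means, it is possible with finite order, alert FTC and peaking $1+\delta$.

By Proposition 2, any estimator with $C=0$ and $M=1+\delta$ needs an excitation angle of at least $\arcsin\frac1{1+\delta}$. So (b) is optimal up to a factor that depends only on $m$ and $\delta$.

### B. A recursive solver

A *stream* in $\mathbb R^d$ is a finite list of inputs $(g_s,z_s)\in\mathbb R^d\times\mathbb R$, $s=1,\dots,n$, with $|g_s|\le1$. The *cost* of a path $x_1,\dots,x_{n+1}\in\mathbb R^d$ is the sum of its residuals and its movements:
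$$
J(x):=\sum_{s=1}^n\big(|z_s-g_s^\top x_s|+|x_{s+1}-x_s|\big).
$$
We write $J_0$ for the cost obtained by setting every $z_s$ to zero.

The solver $S_d$ reads a stream on-line. It keeps one recent equation $h^\top x\approx\zeta$ and passes the problem on that hyperplane to $S_{d-1}$. The solver $S_0$ is always *ready* and outputs zero. For $d\ge1$ the rules are as follows.

**R1.** Accumulate $H:=\sum gg^\top/|g|$ and $r:=\sum gz/|g|$, omitting inputs with $g=0$. An *epoch* ends as soon as $\operatorname{tr}H=\sum|g|\ge1$. It produces a unit eigenvector $h$ for the largest eigenvalue $\lambda$ of $H$, and the number $\zeta:=h^\top r/\lambda$. Then $H$ and $r$ are cleared.

**R2.** When the first epoch ends, store $h$ and $c:=\zeta h$. Store also a $d\times(d-1)$ matrix $B$ whose columns are an orthonormal basis of $h^\perp$.

**R3.** Forward each later input $(g,z)$ to $S_{d-1}$ as $(B^\top g,\ z-g^\top c)$.

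**R4.** When a later epoch ends, choose the sign of its pair $(h_+,\zeta_+)$ so that $h^\top h_+\ge0$. After applying R3 to the input that closed the epoch, forward the *extra* input $(B^\top h_+,\ \zeta_+-h_+^\top c)$. Then replace $(h,c,B)$ by $(h_+,c_+,B_+)$, where
$$
q:=\frac{h+h_+}{1+h^\top h_+},\qquad c_+:=c+q(\zeta_+-h_+^\top c),\qquad B_+:=(I-qh_+^\top)B. \tag{13}
$$

**R5.** $S_d$ is ready if it has completed an epoch and $S_{d-1}$ is ready. Its output is then $\hat x:=c+B\hat x'$, where $\hat x'$ is the output of $S_{d-1}$.

We have $h_+^\top q=1$ and $|q|^2=2/(1+h^\top h_+)\le2$. Expanding the square shows that $I-qh_+^\top$ maps $h^\perp$ isometrically onto $h_+^\perp$. Hence $h^\top c=\zeta$ always holds, and the columns of $B$ remain an orthonormal basis of $h^\perp$.

The solver has $O(d^3)$ states. Readiness depends only on the $g_s$, and the output is linear in the $z_s$.

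**Proposition 8.** After reading any stream:

- if $S_d$ is ready, then $|\hat x-x_{n+1}|\le27^d\,d!\,J(x)$ for every path $x$;
- if $S_d$ is not ready, there is a path $u$ of unit vectors with $J_0(u)\le2^{d+1}-2$.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. In every epoch $\sum|g_s|<2$, and at its end $\lambda\ge1/d$.

*First claim.* Suppose that $l$ epochs are complete, and call the remaining inputs epoch $l+1$. Let $J_i$ be the part of $J=J(x)$ due to the inputs of epoch $i$. Let $e_i$ be the index following its last input, with $e_{l+1}=n+1$.

For $i\le l$, put $f_i(x):=h_i^\top x-\zeta_i$. Summing over the nonzero inputs of epoch $i$,
$$
|f_i(x_{e_i})|=\frac1\lambda\Big|\sum_s\frac{h_i^\top g_s}{|g_s|}\,(z_s-g_s^\top x_{e_i})\Big|\le2dJ_i .
$$
Consequently,
$$
|f_i(x_s)|\le D_i:=2dJ_i+J_{i+1}\qquad\text{for } e_i\le s\le e_{i+1}. \tag{14}
$$

During epoch $i+1$, the coordinates $x':=B^\top(x-c)$ satisfy
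$$
x=c+Bx'+h_if_i(x). \tag{15}
$$
They define a path for the forwarded stream. An ordinary input moves it from the coordinates of $x_s$ to those of $x_{s+1}$. An extra input moves it from the old to the new coordinates of the current point. We now bound the cost $J'$ of this path.

For an ordinary input the movement does not increase. By (15), the residual increases by at most $|g_s|D_i$. The ordinary inputs of epoch $i+1$ therefore cost at most $J_{i+1}+2D_i$.

For the extra input that follows this epoch, put $x:=x_{e_{i+1}}$ and $p:=c+Bx'=x-h_if_i(x)$. Its residual is
$$
\varrho:=\zeta_{i+1}-h_{i+1}^\top p=-f_{i+1}(x)+h_{i+1}^\top h_i\,f_i(x),
$$
so $|\varrho|\le D_i+D_{i+1}$. By (13), $c_++B_+x'=p+q\varrho$. Its movement is thus
$$
|B_+^\top(x-c_+-B_+x')|\le|h_if_i(x)-q\varrho|\le D_i+\sqrt2\,(D_i+D_{i+1}).
$$

Adding all the contributions gives
$$
J'\le J+8\sum_{i\le l}D_i\le J+8(2d+1)J\le25\,dJ .
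$$
By (14), (15) and the induction hypothesis,
$$
|\hat x-x_{n+1}|\le2dJ+27^{d-1}(d-1)!\cdot25\,dJ\le27^d\,d!\,J .
$$

*Second claim.* If no epoch is complete, any constant unit path has $J_0<1$. Otherwise $S_{d-1}$ is not ready, so its stream has a unit path $u'$ with $J_0(u')\le2^d-2$.

Lift this path by $u:=Bu'$, using the matrix $B$ in force at each input. During the first epoch, keep $u$ equal to the first lifted vector, at a cost below $2$. For ordinary inputs, lifting preserves both residuals and movements.

At an extra input $g'=B^\top h_+$, the change of $B$ adds the movement
$$
|(B_+-B)u'|=|q|\,|g'^\top u'|\le\sqrt2\,|g'^\top u'| .
$$
The residual $|g'^\top u'|$ is counted in $J_0(u')$ and has no counterpart in $J_0(u)$. Hence $J_0(u)\le2+\sqrt2\,J_0(u')\le2^{d+1}-2$. ∎

### C. Proof of Proposition 7

Put $M_m:=27^m\,m!$ and $n:=\lceil M_m/\delta\rceil$. Feed $S_m$ with the inputs $(\phi(k),y(k))/|\phi(k)|$, using $(0,0)$ when $\phi(k)=0$. As soon as it is ready, record its output and restart it. The samples between two restarts form a *block*, and $n$ consecutive blocks form a cycle.

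At the end of a cycle, set $\hat\theta$ to the average of its $n$ outputs. At all other times use (3). Besides the solver, this requires only $\hat\theta$, a running sum and a counter.

**(a)** Let the blocks of a cycle be $(k_{i-1},k_i]$, with outputs $\hat x_i$, and put $V_i:=V(k_{i-1},k_i)$. The true parameters on block $i$, with the last one repeated, form a path of cost at most $V_i$. By Proposition 8,
$$
|\hat x_i-\theta(k_n)|\le M_mV_i+\sum_{j>i}V_j .
$$
The error of the average is therefore at most
$$
\frac{M_m+n-1}{n}\,V(k_0,k_n)\le(1+\delta)\,V(k_0,k_n).
$$
The claim follows because (3) has $C=M=1$.

**(b)** The solver is not ready on an unfinished block, nor on a finished block without its last sample. On these samples, Proposition 8 gives a unit path $u$ with $J_0(u)\le2^{m+1}-2$.

Replace each $u_k$ by a nearest unit vector orthogonal to $\phi(k)$. This turns it by an angle of at most $\frac\pi2|g_k^\top u_k|$. The angle between $u_k$ and $u_{k+1}$ is at most $\frac\pi2|u_{k+1}-u_k|$. We thus obtain an invisible direction of length at most $\pi J_0(u)$.

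Adding the last sample and joining to the next block costs at most $2\pi$. Each block therefore contributes at most $2^{m+1}\pi$.

**(c)** If some cycle never ends, then (b) shows that $A(1,k)$ is bounded, since each earlier sample adds at most $\pi$. Hence 1 implies 3.

By (a), 3 implies 2, because the remaining variation of the parameters tends to zero.

Finally, suppose that 1 fails. The non-decreasing sequence $A(1,k)$ is then bounded. Compactness of the sphere and a diagonal argument give an invisible direction $u$ on all $k\ge1$, of finite length. The parameters $\theta=u$ (with $\theta(0)=0$) and $\theta=0$ both have finite total variation, and both give $y\equiv0$. They stay at distance one, so no estimator converges for both. Hence 2 implies 1. ∎

## VI. Examples

### A. Poorly conditioned excitation

Let $\beta/\alpha=10^4$ in every window, so that $\psi\approx0.02$. Proposition 5 gives the least peaking compatible with alert FTC.

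| Number of windows $N$ | 1 | 10 | 27 | 50 | 79 |
|---|---|---|---|---|---|
| Least peaking $M$ | 50.0 | 5.03 | 1.95 | 1.19 | 1 |

The first entry is attained by the DREM ratio $\mathcal Y/\Delta$ on one window. No design that forgets within one window can improve it. With 79 windows, the recursion (7) forgets completely and does not peak.

By Proposition 1, a DT gradient estimator with any $\gamma>0$ may still retain 98% of its error after those 79 windows. It may need more than 23,000 windows to reach 1%.

### B. Regressors that are not persistently exciting

In DT, let $\phi(k)=(\cos a_k,\sin a_k)^\top$. The excitation angle is the sum of the angles between the lines spanned by consecutive regressors.

If $a_k=(-1)^k/k$, then $A(1,k)\to\infty$, although the total excitation $\sum\sin^2a_k$ of the second parameter is *finite*. For any fixed window, the determinant of [1, Proposition 3] is $O(k^{-2})$, so the condition $\Delta\notin\ell_2$ fails. With windows of two samples, however, $\psi_j=|a_{2j}-a_{2j-1}|$ is not summable. Proposition 6 then gives alert FTC without peaking for noise-free data.

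If $a_k=k^{-1/2}$, every direction receives *infinite* total excitation, but $A(1,k)<1$. By Proposition 7, no estimator tracks all parameters of bounded variation. Unbounded excitation energy is therefore neither necessary nor sufficient for this kind of alertness.

## VII. Future Work

The constant in Proposition 7(b) grows very quickly with $m$, whereas the bound of Proposition 3, which uses all the data, does not depend on $m$. It would be useful to have an estimator of finite order with a polynomial constant, and to decide whether $\delta=0$ is possible. A CT version of Proposition 7 is also open.

Propositions 6 and 7 hold along every trajectory, so they also apply to regressors generated by feedback. A natural next step is to use their error bounds to derive transient guarantees for adaptive controllers of time-varying plants.
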